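# An Exact Jump Identity for Haplotype Phasing with Inverse-Square Insert Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study diploid haplotype assembly at constant coverage. The haplotype is uniformly random, each read covers two SNP sites, and alleles are misread independently with probability $p<1/2$. The reads form a Poisson process whose insert-size law is positive and asymptotic to $\kappa/s^2$. Below a critical coverage, no method asymptotically beats random guessing. Above it, an algorithm with $O(n\log n)$ expected running time comes within any fixed tolerance of the optimal accuracy. The accuracy jumps at the critical coverage, and we prove an exact identity there: a Hellinger measure of the information that reads carry across a point, per logarithmic length scale, equals one. For $p=0$, this says that the Aizenman–Newman inequality for inverse-square percolation is an equality at the critical point.

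## I. Introduction

A diploid genome carries two copies of each chromosome. Haplotype assembly decides which alleles at the heterozygous sites (SNPs) lie on the same copy. A paired-end read that covers two SNPs is a noisy measurement of their relative phase. Si, Vikalo and Vishwanath [1] treated the task as a decoding problem. For uniformly chosen pairs among $n$ sites, they gave a lower bound of order $n$ and an upper bound of order $n\ln n$ on the number of reads. They noted both this logarithmic gap and the fact that real insert sizes are limited.

Sharp thresholds of order $n\ln n$ for exact recovery are now known for uniform pairs and for several local libraries [2]–[4]. With $O(n)$ reads some sites are never covered, so the goal becomes phasing as many sites as possible. The obstacle is a switch error, which reverses the phase of everything beyond some point. Among power laws, the inverse square is the lightest insert-size tail that overcomes switch errors at constant coverage (Remark 1).

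For error-free reads, this is long-range percolation. Suppose that sites at distance $s$ are joined with probability asymptotic to $\beta/s^2$, and let $P_\infty$ be the density of sites in infinite clusters. Newman and Schulman [5] showed that percolation can occur. Aizenman and Newman [6] proved that either $P_\infty=0$ or $\beta P_\infty^2\ge1$. See [7], [8] for ferromagnetic analogues and [9] for short proofs. Arguments going back to Thouless [10] and Anderson, Yuval and Hamann [11] suggest equality at the critical point. We know of no earlier proof of that equality. Noisy parities have been studied on lattices [12], [13], but their posterior is not ferromagnetic, so the results of [6]–[9] do not apply to them.

In this paper, we find the noisy form of the Aizenman–Newman inequality and prove equality at the critical coverage for every $p\in[0,1/2)$. The main step shows that whenever the infinite chromosome has long-range order, arbitrarily long finite blocks can be phased from their own reads at the same coverage.

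Section II gives the model. Sections III and IV treat the error-free and erroneous cases, and Section V concludes.

## II. Problem Formulation

Let $h=(h_i)_{i\in\mathbb Z}$ be independent uniform signs. The insert-size law $J$ satisfies
$$J(s)>0\ \ (s\ge1),\qquad \sum_sJ(s)=1,\qquad s^2J(s)\to\kappa\in(0,\infty).\tag{1}$$
Each pair $i<j$ independently receives a Poisson number of reads with mean $\lambda J(j-i)$. We call $\lambda$ the *coverage* and $j-i$ the *length* of such a read.

A read comes from $h$ or $-h$ with equal probability, and each of its two alleles is flipped independently with probability $p$. Only the product of the alleles is informative. It equals $y=h_ih_j\zeta$, where the *error bit* $\zeta=\pm1$ has mean $\theta=(1-2p)^2$. The posterior weight of a configuration $x$ is therefore $\prod(1+\theta yx_ix_j)$, with one factor per read.

Write $\mathcal R$ for all reads, $\mathcal R_\Lambda$ for those inside an interval $\Lambda$, and $\langle\cdot\rangle_\Lambda=\mathbb E[\,\cdot\mid\mathcal R_\Lambda]$. A chromosome of length $n$ supplies $\mathcal R_{[1,n]}$, which has $(\lambda+o(1))n$ reads on average. The *accuracy* of an estimator $\hat h$ is its expected fraction of correct sites, up to exchanging the two chromosomes:
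$$\frac12+\frac1{2n}\,\mathbb E\Big|\sum_{i=1}^n\hat h_ih_i\Big|.$$
Let $A_n(\lambda)$ be the largest possible accuracy.

To measure long-range order, put
$$\mathcal G_L=\sigma(\mathcal R,\ h_i:|i|>L),\qquad \mathcal G=\bigcap_L\mathcal G_L,\qquad M_i=\mathbb E[h_i\mid\mathcal G].$$
With $M,M'$ independent copies of $M_0$, define
$$q=\mathbb EM^2,\qquad A^*(\lambda)=\frac{1+\mathbb E|M|}2,\qquad \Phi(\lambda)=\lambda\kappa\,\mathbb E\Big[1-\sqrt{1-\theta^2M^2M'^2}\Big].$$
About $\lambda\kappa$ reads cross a given point per unit of logarithmic length. The expectation in $\Phi$ is the squared Hellinger distance with which one such read distinguishes a switch from no switch.

**Lemma 1.**

1. $\mathbb E[h_0h_s\mid\mathcal G]-M_0M_s\to0$ in $L^2$ as $s\to\infty$.
2. $\Phi(\lambda)/\lambda$ is nondecreasing and right-continuous. It vanishes exactly when $q=0$.
3. If $q>0$, then $\Pr\{\sum_{i\in I}M_ih_i\le0\}\to0$ as the length of the interval $I$ grows.
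4. $\limsup_nA_n\le A^*$.

*Proof.* The backward martingale $M^{(L)}=\mathbb E[h_0\mid\mathcal G_L]$ converges to $M_0$. For $s>L$, the difference in 1) equals $\mathbb E[(M^{(L)}-M_0)h_s\mid\mathcal G]$, which proves 1).

The function $1-\sqrt{1-\theta^2u^2v^2}$ is convex in each variable. Its mean at two independent copies of $M^{(L)}$ thus decreases in $L$ and increases in $\lambda$. It is continuous in $\lambda$, because the reads touching $[-L,L]$ have finite total intensity. A decreasing limit of such functions is right-continuous, which gives 2).

The sequence $(h_i,M_i)$ is a factor of an i.i.d. process and $\mathbb EM_0h_0=q$. So 3) follows from the ergodic theorem.

Finally, $|\sum\hat h_ih_i|\le\sum|M_i|+|\sum\hat h_i(h_i-M_i)|$. The last term has second moment $o(n^2)$ by 1), which proves 4). ∎

We use the version $M_0=\limsup_LM^{(L)}$. It is unchanged when finitely many $h_i$ are altered and the reads are kept fixed.

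We also need a local approximation of $M_i$. Fix an integer $b\ge3$, and call $[i-b,i+b]$ the *core* of $i$. Let $\mu_i(x)$ be the posterior mean at $i$ when $x$ is held fixed outside the core and only reads of length at most $b^2$ are used. A longer read touches the core with probability $O(1/b)$, so
$$\mu_i(h)\to M_i\quad\text{in }L^2\text{ as }b\to\infty.$$
We have $\mathbb E[h_i\mid\mu_i(h)]=\mu_i(h)$. The product $h_i\mu_i(h)$ depends only on positions of reads and their error bits. If $p=0$, then $\mu_i\in\{0,\pm1\}$.

A read is *long* if its length exceeds $b^3$. A long read is *isolated* if both of the following hold:

- no other read longer than $b^2$ touches the cores of its endpoints;
- no other long read has an endpoint within $2b^2$ of either of its endpoints.

For any finite family of isolated reads, the cores are disjoint and no other read joins two of them. Summing the posterior weight over these cores gives
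$$\prod_{e=(i,j)}\big(1+\theta y_e\mu_i(x)\mu_j(x)\big)\times\text{background factors}.\tag{2}$$
The background factors are the weights of reads that avoid the cores, and one partition function for each core. They are even in $x$, while $\mu_i$ is odd.

A *cut* is a half-integer. Constants $c,C>0$ may change from line to line and may depend on $\lambda,p,J$.

## III. Error-free Case

For $p=0$, join two sites when a read covers both. This is percolation with edge probabilities $1-e^{-\lambda J(s)}$, so $\beta=\lambda\kappa$.

**Theorem 1.** *Assume (1) and $p=0$. The percolation threshold $\lambda_c$ is positive and finite, and*
$$\lambda_c\kappa\,P_\infty(\lambda_c)^2=1.$$
*The optimal accuracy tends to $1/2$ for $\lambda<\lambda_c$ and to $(1+P_\infty(\lambda))/2$ for $\lambda>\lambda_c$. The jump of this limit at $\lambda_c$ is exactly $1/(2\sqrt{\lambda_c\kappa})$.*

Here $|M_0|$ is the indicator that $0$ lies in an infinite cluster, so $\Phi=\lambda\kappa P_\infty^2$. Theorem 1 therefore follows from Lemma 1 and Theorem 2 below, whose proof includes $p=0$.

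## IV. Erroneous Case

**Theorem 2.** *Assume (1) and $0\le p<1/2$. There is $\lambda_c\in(0,\infty)$ with the following properties.*

1. *If $\lambda<\lambda_c$, then $\Phi(\lambda)=0$ and $A_n\to1/2$.*
2. *At the critical coverage,*
$$\Phi(\lambda_c)=1,$$
*and $\limsup_nA_n=A^*(\lambda_c)>1/2$.*
3. *If $\lambda>\lambda_c$, then $\Phi(\lambda)>1$ and $A_n\to A^*(\lambda)$. For each fixed tolerance, the soft stitching algorithm below comes within that tolerance of $A^*(\lambda)$ for large $n$, using $O(n\log n)$ expected arithmetic operations. Its parameters and the implied constant depend on $\lambda,p,J$ and the tolerance.*

Since $t/2\le1-\sqrt{1-t}\le t$, the identity gives $1\le\lambda_c\kappa\theta^2q^2\le2$ at $\lambda_c$.

We show first that $q>0$ forces $\Phi\ge1$. We then show that if $\Phi>1$, phasing remains possible at slightly lower coverage.

### A. Necessary Condition for Recovery

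**Proposition 1.** *If $q>0$, then $\Phi\ge1$.*

*Proof.* Suppose $q>0$ and $a:=\Phi+2\delta<1$ for some $\delta>0$. We construct a density with bounded second moment under which a long segment can be flipped. The moment estimate follows the pattern used for multiplicative cascades.

Choose $b$, $K\ge10$ and $k_0$ large, in this order. Put $r_k=K^k$ and $L=r_N$, where $N\to\infty$.

*One scale.* Fix a cut $z$. For $k_0\le k<N$, let $\mathcal F_k$ consist of the reads whose endpoint nearer to $z$ is at distance in $(r_k,r_{k+1}]$. These families, with their error bits, are independent. Put
$$\rho_k=\prod_{e=(i,j)\in\mathcal F_k\text{ crossing }z}\frac{1-\theta y_e\mu_i(h)\mu_j(h)}{1+\theta y_e\mu_i(h)\mu_j(h)}.$$
Let $\mathcal A_k$ be the event that:

- (a) no read of $\mathcal F_k$ reaches farther than $2r_{k+1}$ from $z$;
- (b) every read of $\mathcal F_k$ that crosses $z$ has both endpoints at distances in $(3r_k,r_{k+1}/2)$, and is isolated within $\mathcal F_k$;
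- (c) $K^{-\delta}\le\rho_k\le K^\delta$.

Then $\mathbf 1_{\mathcal A_k}\sqrt{\rho_k}$ depends only on $\mathcal F_k$ and its error bits.

The positions forbidden by (a) and (b) have total intensity $O(1)$, uniformly in $K$. As $k\to\infty$, the intensity of the permitted crossing positions tends to $\lambda\kappa\ln K+O(1)$, and the neighborhoods of the endpoints become independent. Each such read is isolated with probability $1-O(1/b)$. Given its two biases, its factor in $\sqrt{\rho_k}$ has mean $\sqrt{1-\theta^2\mu_i^2\mu_j^2}$. For large $b$ and $k$, the Poisson exponential formula therefore gives
$$\mathbb E\big[\mathbf 1_{(a),(b)}\sqrt{\rho_k}\big]\ge cK^{-\Phi-\delta},$$
with $c$ independent of $K$.

Under the law tilted by this weight, $\ln\rho_k$ converges to a symmetric compound Poisson variable of variance $O(\ln K)$. It is zero if $p=0$. So (c) retains at least half of the weight when $K$ is large. Normalize $\mathbf 1_{\mathcal A_k}\sqrt{\rho_k}$ to have mean one, and call the result $W_k$. We obtain
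$$0\le W_k\le K^a.\tag{3}$$

*One cut.* From now on constants may depend on $b,K,k_0$. Consider the event that no read with an endpoint within $r_{k_0}$ of $z$ crosses $z$ or reaches beyond distance $2r_{k_0}$. Let $W_*$ be its indicator, normalized to have mean one. Put $D_z=W_*\prod_kW_k$, so that $\mathbb ED_z=1$. On $\{D_z>0\}$, condition (a) at smaller scales ensures that the reads in (b) are isolated among all reads.

We claim that for $s=|z-z'|\le L$,
$$\mathbb ED_zD_{z'}\le C\big(L/(1+s)\big)^a.\tag{4}$$
For $s<4r_{k_0}$ this follows from (3). Otherwise choose $k$ with $4r_k\le s<4r_{k+1}$. Use (3) on the factors of $D_{z'}$ with index at least $k$, and on the factors of $D_z$ with indices $k,k+1$. The higher factors of $D_z$ have mean one and are independent of what remains.

What remains are the two inner products, each of mean one. They depend on the reads touching the intervals of radius $r_k$ about $z$ and $z'$, respectively. Reads joining these intervals have total intensity $O(1)$, and any such read makes both products vanish. Deleting those reads makes the products independent and raises their means by a bounded factor. This proves (4). Since $a<1$, the average of $D_z$ over $L$ consecutive cuts has bounded second moment.

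*Two cuts.* For $z_1\in(-6L,-5L)$ and $z_2\in(5L,6L)$, put $F_{z_1z_2}=D_{z_1}D_{z_2}\mathbf 1_{\mathcal B}$. Here $\mathcal B$ forbids the reads that have exactly one endpoint in $(z_1,z_2)$ and no endpoint within $L$ of either cut. These have total intensity $O(1)$. Let $F$ be the average over $z_1,z_2$. The same deletion argument gives $\mathbb EF\ge c$ and $\mathbb EF^2\le C$.

Fix $z_1,z_2$, all reads, and $h$ outside $[-8L,8L]$. Sum out the cores of the reads counted in the $\rho_k$. Multiplication by $F_{z_1z_2}$ replaces their factors in (2) by $\sqrt{1-\theta^2\mu_i^2\mu_j^2}$. Flipping the remaining spins in $(z_1,z_2)$ preserves these factors and the background factors. It inverts each $\rho_k$, so it also preserves (c).

The flip reverses the sign of $S=\sum_{|i|\le L}M_ih_i$. Hence $\mathbb E[F\mathbf 1_{S\le0}]\ge\mathbb EF/2$. By Cauchy–Schwarz, $\Pr\{S\le0\}\ge c$, contradicting Lemma 1. ∎

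### B. Sufficient Condition for Recovery

The algorithm, *soft stitching*, joins estimates on overlapping blocks, as in the renormalization arguments of [5], [9]. It also passes a reliability score from each scale to the next.

Put $K_k=2^kK_0$ and $\ell_{k+1}=K_k\ell_k$. At level $k$, partition the line into nested *cells* of length $\ell_k$. A *block* is a pair of adjacent cells. Each block receives a *template*, which assigns a value in $[-1,1]$ to each site, and a *reliability* $t\ge0$. Fix $0<\theta'<\theta$ and $D=7$. Reads longer than $2\ell_0$ are thinned to a coverage $\lambda_1$.

1. At level 0, apply a fixed base estimator to the reads inside each block. Set $t=\ln(1/Z_0)$.
2. For a block $B$ of level $k+1$, take its level-$k$ cells and $K=K_k$ more on each side. Consider the $4K$ blocks that start at these cells. From left to right, choose the sign of each template so that its inner product with the preceding one, on their common cell, is nonnegative. Give each cell the template of the block starting there, and call the result $T$.
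3. For each level-$k$ block $j\subset B$, compute $S_j=\sum\operatorname{artanh}(\theta'yT_uT_v)$. The sum is over reads $(u,v)$ longer than $2\ell_k$ that join the $K$ cells to the left of the midpoint of $j$ to the $K$ cells on its right. Hypothesis $j$ flips $T$ to the right of this midpoint and has cost $c_j=S_j+t_j$. Hypothesis $\varnothing$ flips nothing and has cost $0$.
4. Apply a cheapest hypothesis and restrict the result to $B$. The distance between two hypotheses is the number of cells of $B$ on which their flips differ, up to a global sign. Let $\Delta$ be the smallest excess cost of a hypothesis at distance more than $10D$ from the chosen one. The new reliability is
$$t'=\min\Big\{\Delta,\ \min_{|j-j'|>D}(t_j+t_{j'})\Big\},$$
where $j,j'$ range over the $4K$ blocks.
5. Stop at the largest $k$ with $\ell_k\le\epsilon n$. Align, as in Step 2, the blocks at distance at least $2\ell_k$ from the chromosome ends, and put $T_i=0$ elsewhere. Output independent signs with means $\chi(T_i)$, where $\chi(u)$ is $u/\eta$ clipped to $[-1,1]$.

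The main task is to show that a good base estimator exists.

#### 1) Phasing a small part of a block

We use a fluctuation argument in the spirit of [14], [15]. Let $\psi(u)$ be $\ln2$ minus the entropy of a sign with mean $\theta u$. Then $0\le\psi\le\ln2$ and $\psi''\ge\theta^2$. For an interval $I$ of length $\ell$ and data $\mathcal D$, put
$$G_I(\mathcal D)=\ell^{-2}\sum_{i\ne j\in I}\mathbb E\,\psi\big(\mathbb E[h_ih_j\mid\mathcal D]\big).$$
This increases when data are added.

**Lemma 2.** *Let $U$ and $\Lambda_0$ be disjoint subintervals of a finite interval $\Lambda$, with $|U|=L\ge2\ell$. Let $V$ consist of some values of $h$ and of the reads on some pairs not inside $\Lambda$. Let $d$ be the mutual information between $\mathcal R_\Lambda$ and $V$, given $\mathcal R_{\Lambda_0}$. Then some interval $I\subset U$ of length $\ell$ satisfies*
$$G_I(\mathcal R_\Lambda,V)-G_I(\mathcal R_\Lambda)\le C\sqrt d\,(\ell/L)^{1/4}.$$

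*Proof.* Averaging over $I\subset U$ assigns weights $\nu$ to pairs, with total weight at most one. By (1), $\nu\le C(\ell/L)\lambda J$. Lower the read intensities to $\lambda J-t\nu$, where $0\le t\le t_0=c\sqrt{L/\ell}$. Let $d(t)$ be the conditional mutual information at these intensities, and $f(t)$ the averaged difference of the $G_I$.

Adding a read $y$ inside $U$ increases the conditional mutual information by $H(y\mid\mathcal R_\Lambda)-H(y\mid\mathcal R_\Lambda,V)$. Differentiating the Poisson law therefore gives $-d'(t)=f(t)$, and so $\int_0^{t_0}f(t)\,dt\le d$.

Moreover, $f(t)$ is the mean of a fixed function of the read positions with values in $[0,\ln2]$. The likelihood ratio of the original positions to the thinned ones has second moment
$$\exp\sum\frac{t^2\nu^2}{\lambda J-t\nu}\le C.$$
Cauchy–Schwarz gives $f(0)^2\le Cf(t)$. Thus $f(0)^2\le Cd/t_0$. ∎

About $\ln L$ reads leave an interval of length $L$, so the direct bound on $d$ is of order $\ln L$. The next lemma removes this logarithm along a sequence of scales.

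**Lemma 3.** *There is an infinite set $\mathcal J$ of positive integers with the following property. If $k\in\mathcal J$, $|I|=\ell\le2^{k-1}$, and $\Lambda$ contains the $15\cdot2^k$-neighborhood of $I$, then*
$$\ell^{-2}\sum_{i,j\in I}\mathbb E\big(\langle h_ih_j\rangle_\Lambda-M_iM_j\big)^2\le C(\ell/2^k)^{1/4}+o(1),$$
*where the last term depends only on $\ell$ and vanishes as $\ell\to\infty$.*

*Proof.* Let $V$ consist of $(h_i)_{i>0}$ and all reads with a positive endpoint. Let $e_k$ be its mutual information with $\mathcal R_{[-2^k,0]}$. This is at most $\ln2$ times the expected number of reads from $[-2^k,0]$ to positive sites, so $e_k=O(k)$. Consequently $d_k=e_{k+4}-e_k\ge0$ satisfies $\sum_{k\le N}d_k=O(N)$.

Write $G(u,v)=G_{[1,\ell]}(\mathcal R_{[1-u,\ell+v]})$, a symmetric and increasing function. Apply Lemma 2 with
$$L=2^k,\qquad\Lambda=[-16L,0],\qquad\Lambda_0=[-L,0],\qquad U=[-2L,-L).$$
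It gives $u_k\in[14\cdot2^k,15\cdot2^k]$ such that
$$G(u_k,\infty)-G(u_k,2^{k+1})\le C\sqrt{d_k}\,(\ell/2^k)^{1/4}.$$
Since $u_{k-1}\ge2^{k+1}$, this also bounds $G(u_k,u_{k+1})-G(u_{k-1},u_k)$. Telescoping yields
$$G(\infty,\infty)-G(15\cdot2^k,15\cdot2^k)\le C(\ell/2^k)^{1/4}\sum_{r\ge0}2^{-r/4}\sqrt{d_{k+r}}.$$
By Cauchy–Schwarz, the last sum has bounded average over $k\le N$. It is therefore bounded on an infinite set $\mathcal J$, which does not depend on $\ell$.

Next apply Lemma 2 with $U=\Lambda$ and $\Lambda_0=\varnothing$, letting $V$ contain $h$ outside $\Lambda$ and all reads not inside $\Lambda$. Now $d=O(\ln|\Lambda|)$. Letting $|\Lambda|\to\infty$ with $\ell$ fixed shows that $G(\infty,\infty)=G_{[1,\ell]}(\mathcal G)$. Strong convexity of $\psi$ and Lemma 1 complete the proof. ∎

#### 2) Phasing a whole block

**Proposition 2.** *Suppose $q>0$. For every $\epsilon>0$ there are arbitrarily large even $n$ and randomized estimators $T\in[-1,1]^n$, using only $\mathcal R_{[1,n]}$, such that*
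$$\mathbb E\min_{\sigma=\pm1}\frac1n\sum_{i=1}^n|T_i-\sigma M_i|\le\epsilon.$$

*Proof.* Fix a large $b$ and a large power of two $K$. For $k\in\mathcal J$ tending to infinity, put $n=K2^k$, $\ell=2^k/K$ and $\Lambda=[1,n]$. Split $\Lambda$ into $K^2$ intervals of length $\ell$. Call one *interior* if its $15\cdot2^k$-neighborhood lies in $\Lambda$. All but a fraction $30/K$ are interior.

Let $h'$ be a posterior sample given $\mathcal R_\Lambda$. Write $\mu_i=\mu_i(h)$ and $\mu_i'=\mu_i(h')$. We take $T_i=\mu'_i$ on interior intervals and $T_i=0$ elsewhere.

*Each interior interval is correct up to sign.* The pairs $(h',\mathcal R_\Lambda)$ and $(h|_\Lambda,\mathcal R_\Lambda)$ have the same law. Also, $\mathbb E[\mu'_i\mu'_j\mid h,\mathcal R]=\langle h_ih_j\rangle_\Lambda$ whenever $|i-j|>2b^2$ and neither core is touched by a read longer than $b^2$. Thus, for $i,j$ this far apart in an interior interval $I$,
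$$\mathbb E(\mu'_i\mu'_j-M_iM_j)^2=2\,\mathbb E\big[M_iM_j(M_iM_j-\langle h_ih_j\rangle_\Lambda)\big]+o_{b\to\infty}(1).$$
Average over $i,j$, apply Lemma 3, and use the inequality $\min_\sigma\|u-\sigma v\|^4\le2\|uu^{\mathsf T}-vv^{\mathsf T}\|_F^2$. This gives
$$\limsup_{k\in\mathcal J}\ \mathbb E\min_\sigma\frac1\ell\sum_{i\in I}|\mu_i-\sigma\mu'_i|\longrightarrow0\qquad(b,K\to\infty).\tag{5}$$
It remains to show that different intervals have the same sign.

*Open cuts.* We add auxiliary variables for two configurations, an idea related to [16], [17]. Assign a sign $\sigma$ to an interior interval $I$. For each read $e=(i,j)$ inside $I$ that is isolated within $\mathcal R_\Lambda$, put
$$w_e=(1+\theta y_e\mu_i\mu_j)(1+\theta y_e\mu'_i\mu'_j),\qquad \tilde w_e=(1+\sigma\theta y_e\mu'_i\mu_j)(1+\sigma\theta y_e\mu_i\mu'_j).$$
Draw $u_e$ independently and uniformly from $[0,w_e]$. Call $e$ *slack* if $u_e\le\tilde w_e$. We have
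$$w_e-\tilde w_e=\theta y_e(\mu_i-\sigma\mu'_i)(\mu_j-\sigma\mu'_j).$$
Furthermore, $w_e\ge(1-\theta)^2$ if $p>0$, and $w_e\ge1$ if $p=0$. So $e$ fails to be slack with probability at most $C_0|\mu_i-\sigma\mu'_i|$, where $C_0=C_0(p)$.

A cut in $I$ is *$\sigma$-open* if every read of $\mathcal R_\Lambda$ that crosses it is one of these slack reads.

Define
$$\gamma_i=C_0|\mu_i-\sigma\mu'_i|+\mathbf 1\{\text{a read of length in }(b^2,b^3]\text{ touches the core of }i\}.$$
Call $I$ *$\sigma$-pure* if both of the following hold:

- $\sum_{i\in I}\gamma_i\le\delta_0\ell$;
- all but $\ell/12$ of its sites lie within $r_0$ of a cut crossed by no read of length at most $b^3$.

Such cuts have positive density. We choose $r_0=r_0(b)$ so that the second condition holds with probability tending to one. The next lemma is proved in the Appendix.

**Lemma 4.** *There are $\delta_0>0$ and $b_0$, depending only on $\lambda,p,J$, with the following property. Fix $b\ge b_0$ and $K$. Condition on $h|_\Lambda$, $h'$ and the reads in $\Lambda$ of length at most $b^3$. If two distinct interior intervals are $\sigma_1$-pure and $\sigma_2$-pure, then they contain a $\sigma_1$-open and a $\sigma_2$-open cut, respectively, with probability at least $c(b,K)>0$ for all large $\ell$.*

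Let $\pi$ be the probability that two given interior intervals $I_1<I_2$ are pure with signs $(+,-)$. Replacing $h'$ by $-h'$ shows that the signs $(-,+)$ have the same probability. We claim that $\pi\to0$.

*Transplanting two switches.* Take a second block $\Lambda+2n$ with its own posterior sample, also denoted $h'$. Let $I_3,I_4$ be the translates of $I_1,I_2$. Assign the signs $(+,-,-,+)$ to $I_1,\dots,I_4$. Let $\mathcal O$ be the event that:

- each of the four intervals has an open cut for its assigned sign;
- every read of length at least $\ell$ that touches $[1,3n]$ lies inside one of the two blocks.

The two blocks are independent. The second condition is independent of both and has probability bounded below. Lemma 4 gives $\Pr(\mathcal O)\ge c(b,K)\pi^2$.

Condition on all reads, assumed to satisfy the second condition, and on $h$ outside $[1,3n]$. In both $h$ and $h'$, sum out the cores of the isolated reads inside the four intervals. By (2), the joint density of the remaining spins and the $u_e$ is proportional to
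$$\prod_e\mathbf 1\{0\le u_e\le w_e\}\times\text{background factors of }h\text{ and }h'.$$
On $\mathcal O$, let $z_1,\dots,z_4$ be the leftmost open cuts of the four intervals. Keep the $u_e$ fixed and apply the map
$$(h_i,h'_i)\mapsto\begin{cases}(h'_i,h_i),&i\in(z_1,z_2)\cup(z_3,z_4),\\(-h_i,-h'_i),&i\in(z_2,z_3),\\(h_i,h'_i),&\text{otherwise}.\end{cases}$$
Between the blocks only $h$ is defined, and it is flipped.

Every read joining two of these regions is slack, except for reads with both endpoints outside $[1,3n]$, which are unaffected. In particular, core partition functions factor across the four cuts. Reads within an exchanged region occur in the weights of both $h$ and $h'$. Hence the product of the background factors is unchanged.

For an isolated read crossing none of the four cuts, $w_e$ and $\tilde w_e$ are unchanged. For one crossing a cut, our choice of signs makes the map exchange $w_e$ and $\tilde w_e$. Such a read satisfies $u_e\le\min(w_e,\tilde w_e)$. The map therefore preserves the density and the set of slack reads, and so also the open cuts. It is a measure-preserving involution of $\mathcal O$.

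This involution reverses the sign of $S=\sum_{n<i\le2n}M_ih_i$. Thus $\Pr(\mathcal O)\le2\Pr\{S\le0\}$, which tends to zero by Lemma 1. This proves that $\pi\to0$.

Finally, $\delta_0$ does not depend on $b$ or $K$. By (5) and Markov's inequality, when $b,K$ are large, each interior interval is pure for its minimizing sign with probability close to one. By the claim, its sign agrees with that of the first interior interval with probability close to one. Averaging over intervals and using $\mu_i\to M_i$ proves the proposition. ∎

#### 3) Stitching the blocks

A read whose score is $\operatorname{artanh}(\theta'\zeta u)$ contributes
$$g(u):=1-\mathbb Ee^{-\operatorname{artanh}(\theta'\zeta u)}=1-\frac{1-\theta\theta'u}{\sqrt{1-\theta'^2u^2}}$$
to the Poisson Laplace exponent. This function is bounded and Lipschitz on $[-1,1]$.

Let $\xi$ be a random variable in $[-1,1]$. A *reference field* is a sequence $v_i\in[-1,1]$ computed by one translation-invariant rule from $h$ and the reads inside $[i-\ell_0,i+\ell_0]$. It is used only in the analysis. The *error* of a template on a cell is
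$$\operatorname{avg}_i|T_i-v_i|+W_1\big(\text{empirical law of }(v_ih_i),\ \text{law of }\xi\big),$$
where $W_1$ is the Wasserstein distance. The error is at most 4, and the error on a union of cells is at most the average of their errors.

Put $\epsilon_k=\epsilon(1-2^{-k-1})$. A level-$k$ block *fails* unless its template, multiplied by a single sign, has error at most $\epsilon_k$ on both cells.

**Proposition 3.** *Suppose $\mathbb E\xi^2>0$ and $\lambda_1\kappa\,\mathbb Eg(\xi\xi')>1$, where $\xi'$ is an independent copy of $\xi$. For all sufficiently small $\epsilon>0$, there are $K_0,Z_0,\ell_*$ with the following property. Suppose that the coverage is at least $\lambda_1$, that $\ell_0\ge\ell_*$, and that level-0 blocks fail with probability at most $Z_0^2$ for some reference field. Then, for $0<\eta\le1$, soft stitching has accuracy at least*
$$\frac{1+\mathbb E\chi(\xi)}2-\frac{C\epsilon}\eta-o(1).$$

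*Proof.* We show inductively, for suitable $Z_k$, that every level-$k$ block satisfies
$$\mathbb Ee^{-t}\le Z_k,\qquad\mathbb E\big[e^t\mathbf 1_{\rm fail}\big]\le Z_k.\tag{6}$$
This holds for $k=0$. At level $k$, the template, reliability and failure of a block depend only on data within $2\ell_k$ of it, and on reads of length at most $2\ell_k$. So blocks whose indices differ by more than $D$ are independent, and the reads in Step 3 have not yet been used. Write $K=K_k$ and $Z=Z_k$.

For small $\epsilon$, Step 2 aligns consecutive nonfailing blocks correctly. Indeed, their correctly signed templates have average product at least $\mathbb E\xi^2-4\epsilon>0$ on the common cell.

Condition on $h$ and all level-$k$ data. Suppose that $T$, up to one global sign, has error at most $\epsilon$ on all but $O(D)$ cells. The Poisson formula gives
$$\mathbb Ee^{-S_j}=\exp\Big(-\lambda_1\sum_{(u,v)}J(v-u)\,g(T_uh_uT_vh_v)\Big)\le CK^{-a}\tag{7}$$
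for a fixed $a>1$. To see this, take $\epsilon$ small and $\ell_*$ large. Two nonexceptional cells at index distance $r$ then contribute at least $a/r^2-C/r^3$ to the exponent. These terms sum to $a\ln K-O(1)$. Each exceptional cell changes the sum by $O(1)$, since only reads longer than $2\ell_k$ are used.

If the same condition holds after the flip at $j$, then (7) holds for $e^{S_j}$ instead. For arbitrary templates, the conditional means of $e^{-S_j}$ and $e^{S_{j'}-S_j}$ are at most $K^C$, because scores are bounded and the total intensity is $O(\ln K)$.

The event that two blocks more than $D$ apart fail contributes at most $16K^2Z^2$ to either expectation in (6) at the next level. For the second expectation this uses $t'\le t_j+t_{j'}$. Replacing $\Delta$ by $t'$ adds at most $16K^2Z^2$ to the first expectation.

Otherwise, all failures lie among $D+1$ consecutive blocks, and $T$ has a consistent sign on each side of them. If these signs differ and a failing block lies inside $B$, let $j^\circ$ be the first such block. In all other cases let $j^\circ=\varnothing$.

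Any hypothesis within distance $10D$ of $j^\circ$ has error at most $\epsilon_k+C/K\le\epsilon_{k+1}$ on both new cells, provided $K_0$ is large. It follows that both $e^{-\Delta}$ and $e^{t'}\mathbf 1_{\rm fail}$ are at most
$$\sum_{j:\ \operatorname{dist}(j,j^\circ)>5D}e^{c_{j^\circ}-c_j}.\tag{8}$$
For the first bound, if the chosen hypothesis is farther than $5D$ from $j^\circ$, the sum is at least one. If not, all competitors defining $\Delta$ occur in the sum. For the second, failure makes $j^\circ$ one of those competitors, so $t'\le c_{j^\circ}-c_{\rm chosen}$.

We bound the expectation of (8) in three cases.

- The two signs agree, or no block fails. Each term contributes at most $CK^{-a}Z$, by (6) and (7).
- The signs differ and $j^\circ\ne\varnothing$. For each possible $j^\circ$, the term $j=\varnothing$ contributes at most $CK^{-a}Z$. Each other term involves two independent blocks and contributes at most $K^CZ^2$.
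- The signs differ and no failing block lies inside $B$. Every $j$ in (8) is then more than $D$ away from a failing block. Each such pair contributes at most $K^CZ^2$.

Both expectations at the next level are therefore at most
$$CK^{1-a}Z+K^{C_1}Z^2,$$
where $C,C_1$ do not depend on $K_0$ or $\ell_0$. With $Z_k=K_k^{-C_1-1}$ and $K_0$ large, this is at most $Z_{k+1}$. This proves (6).

Step 5 uses at most $K_k/\epsilon$ blocks. The probability that one fails is at most $K_kZ_k/\epsilon\to0$. The omitted ends contain $O(\epsilon n)$ sites. The accuracy bound follows because $\chi$ is odd and $1/\eta$-Lipschitz. ∎

Each level takes $O(n)$ expected operations. The base blocks have fixed size. Step 3 uses $O(n/\ell_k)$ reads, each $O(K_k)$ times, and $K_k=O(\ell_k)$. There are $O(\log n)$ levels.

### C. Proof of Theorem 2

Define $\lambda_c=\inf\{\lambda:q(\lambda)>0\}$.

To see that it is finite, apply Proposition 3 with $\xi=1$, $v_i=h_i$, $\eta=1$ and $\lambda_1$ large. This is allowed because $g(1)>0$. Once $\ell_0$ is fixed, a sufficiently large coverage lets majority votes on adjacent pairs phase a block with probability at least $1-Z_0^2$. The resulting accuracy exceeds $1/2$, so $q>0$ by Lemma 1.

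Proposition 1 and Lemma 1 give $\Phi\ge1$ on $(\lambda_c,\infty)$. Since $\Phi\le\lambda\kappa$, we have $\lambda_c>0$. Right-continuity gives $\Phi(\lambda_c)\ge1$, and monotonicity gives $\Phi(\lambda)\ge\lambda/\lambda_c$ for $\lambda\ge\lambda_c$. Part 1 follows from Lemma 1.

Now take any $\lambda$ with $\Phi(\lambda)>1$, and let $\xi$ have the law of $M_0h_0$ at this coverage. Since $\mathbb E[\xi\mid|\xi|]=\xi^2$,
$$\mathbb Eg(\xi\xi')\ge\mathbb E\Big[1-\sqrt{1-\theta'^2M^2M'^2}\Big].$$
Thus $\lambda_1\kappa\,\mathbb Eg(\xi\xi')>1$ for some $\lambda_1<\lambda$ and $\theta'<\theta$. Also $\mathbb E\chi(\xi)\ge\mathbb E|M|-\eta$.

Choose $\eta$ small and then $\epsilon$ small. Take $v_i=\mu_i(h)$, with $b$ so large that $\mathbb E|v_i-M_i|\le\epsilon/10$. Proposition 2, Markov's inequality and the ergodic theorem provide a large $\ell_0$ and a base estimator that fails with probability at most $Z_0^2/2$. Proposition 3 gives accuracy arbitrarily close to $A^*(\lambda)$. With Lemma 1, this proves part 3.

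Keep this estimator, this reference rule and the law of $\xi$ fixed. The failure event involves only finitely many pairs of sites, so its probability is continuous in the coverage. It remains at most $Z_0^2$ at some $\lambda'\in(\lambda_1,\lambda)$. Proposition 3 then gives accuracy bounded away from $1/2$ at $\lambda'$, and Lemma 1 gives $q(\lambda')>0$.

Hence $\Phi(\lambda)>1$ implies $\lambda>\lambda_c$, and therefore $\Phi(\lambda_c)=1$.

Finally, $q(\lambda_c)>0$, so Proposition 2 applies at $\lambda_c$. Rounding its estimators as in Step 5 gives $\limsup_nA_n=A^*(\lambda_c)$. ∎

**Remark 1.** Suppose instead that $s^2J(s)\to0$. At any coverage, the reads are a thinning of a library satisfying (1) with $\lambda\kappa<1$, so $A_n\to1/2$. If $J(s)\ge c/s^2$ for all $s$, thinning to a library satisfying (1) shows that some finite coverage beats random guessing.

## V. Conclusion

For two-SNP reads with inverse-square insert sizes, chromosome-scale phasing appears discontinuously at a constant coverage. The critical state satisfies $\Phi(\lambda_c)=1$ at every error rate below $1/2$. Above that coverage, optimal accuracy can be approached in nearly linear time.

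The identity does not give $\lambda_c$ in closed form. At $\lambda_c$ itself, we obtain the optimal finite-chromosome accuracy only along a sequence of lengths. The block size of the algorithm is not explicit, and we have not determined the critical behavior for heavier tails.

## Appendix: Proof of Lemma 4

Here $C$ depends only on $\lambda,p,J$, while $c',C'$ may also depend on $b,K$.

*Domination.* Under the conditioning of the lemma, the intensity of a long read $(i,j)$ with value $y$, given all other reads in $\Lambda$, is
$$\lambda J(j-i)\,\frac{(1+\theta yh_ih_j)(1+\theta yh'_ih'_j)}{2\big(1+\theta y\langle h_ih_j\rangle_\Lambda\big)}.$$
The bracket is computed from the other reads. The denominator is the change in the normalizing constant of the posterior of $h'$.

For $p>0$, this intensity is at most $C/(j-i)^2$. For $p=0$, only $y=h_ih_j$ can occur. Then $y\langle h_ih_j\rangle_\Lambda\in\{0,1\}$, and the same bound holds.

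A finite point process with a hereditary density, whose conditional intensities are bounded by a deterministic intensity, is stochastically dominated by the corresponding Poisson process [18]. We may therefore work with a Poisson process of long reads in $\Lambda$ with intensity $C/(j-i)^2$. Give each read an independent uniform mark $U_e\in[0,1]$, and realize $u_e=(1-U_e)w_e$ for the actual isolated reads.

Fix a $\sigma$-pure interval $I$. Call a long read $e=(i,j)$ *blocking* if at least one of the following holds:

- it is not inside $I$;
- $U_e\le\gamma_i+\gamma_j$;
- another long read has an endpoint within $2b^2$ of $i$ or $j$.

Blocking is preserved when reads are added. An actual long read that is not blocking is isolated and slack.

*Candidate cuts.* By the Hardy–Littlewood maximal inequality, all but $\ell/12$ sites of $I$ have the property that $\gamma\mathbf 1_I$ has average at most $36\delta_0$ on every interval centered there. Combine this with the second purity condition in the middle third of $I$. We obtain at least $c'\ell$ cuts $z$ that are crossed by no read of length at most $b^3$, lie at distance at least $\ell/4$ from the complement of $I$, and satisfy
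$$\sum_{i\in I:\,|i-z|\le r}\gamma_i\le C\delta_0r+C'\qquad(r\ge1).\tag{9}$$
Let $E_z$ be the event that no blocking read crosses such a cut $z$. On $E_z$, the cut is open.

*Second moment.* For $1\le r\le\ell/4$, let $E_z(r)\supset E_z$ be the same event computed from the long reads inside $[z-r,z+r]$ alone. An obstruction to $E_z$ consists of one read or two reads. We bound the expected number of obstructions not contained in this window.

- Crossing reads not inside $I$ contribute at most $C'$.
- Crossing reads with small marks contribute at most $C\sum_{i\in I}\gamma_i/\max(r,|i-z|)$. By (9), this is at most $C\delta_0\ln(\ell/r)+C'$.
- A given read has $O(1/b)$ neighboring long reads on average. Pairs whose crossing read lies inside $I$ but leaves the window thus contribute at most $(C/b)\ln(\ell/r)+C'$.
- In the remaining pairs, the crossing read lies in the window and its neighbor leaves it. If the crossing read reaches farther than $r/2$ from $z$, or if $r<8b^2$, the contribution is at most $C'$. Otherwise the neighbor has length at least $r/4$, and the contribution is at most $Cb^2r^{-1}\ln(2r)\le C'$.

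Index obstructions by the positions of their reads. For large $b$, each has probability at most $1/2$. The absence of an obstruction is a decreasing event, as is $E_z(r)$. Harris' inequality gives
$$\Pr(E_z)\ge c'(r/\ell)^{C(\delta_0+1/b)}\Pr(E_z(r))\ge c'(r/\ell)^{1/4}\Pr(E_z(r)),$$
once $\delta_0$ is small and $b_0$ is large.

For $r=|z-z'|/3\ge1$, the events $E_z(r)$ and $E_{z'}(r)$ are independent. For closer cuts we use $\Pr(E_z(1))=1$. In both cases,
$$\frac{\Pr(E_z\cap E_{z'})}{\Pr(E_z)\Pr(E_{z'})}\le C'\Big(\frac\ell{1+|z-z'|}\Big)^{1/2}.$$
So $X=\sum_z\mathbf 1_{E_z}/\Pr(E_z)$ has mean at least $c'\ell$ and second moment at most $C'\ell^2$. Hence $\Pr\{X>0\}\ge c'$.

The events $\{X>0\}$ for the two intervals are both decreasing. A final application of Harris' inequality proves the lemma. ∎

## References

[1] H. Si, H. Vikalo and S. Vishwanath, "Haplotype assembly: An information theoretic view," arXiv:1404.0097, 2014.

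[2] E. Abbe, A. S. Bandeira, A. Bracher and A. Singer, "Decoding binary node labels from censored edge measurements: Phase transition and efficient recovery," arXiv:1404.4749, 2014.

[3] G. M. Kamath, E. Şaşoğlu and D. Tse, "Optimal haplotype assembly from high-throughput mate-pair reads," arXiv:1502.01975, 2015.

[4] Y. Chen, G. Kamath, C. Suh and D. Tse, "Community recovery in graphs with locality," arXiv:1602.03828, 2016.

[5] C. M. Newman and L. S. Schulman, "One dimensional $1/|j-i|^s$ percolation models: The existence of a transition for $s\le2$," *Commun. Math. Phys.*, vol. 104, 1986.

[6] M. Aizenman and C. M. Newman, "Discontinuity of the percolation density in one dimensional $1/|x-y|^2$ percolation models," *Commun. Math. Phys.*, vol. 107, 1986.

[7] M. Aizenman, J. T. Chayes, L. Chayes and C. M. Newman, "Discontinuity of the magnetization in one-dimensional $1/|x-y|^2$ Ising and Potts models," *J. Stat. Phys.*, vol. 50, 1988.

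[8] J. Z. Imbrie and C. M. Newman, "An intermediate phase with slow decay of correlations in one dimensional $1/|x-y|^2$ percolation, Ising and Potts models," *Commun. Math. Phys.*, vol. 118, 1988.

[9] H. Duminil-Copin, C. Garban and V. Tassion, "Long-range models in 1D revisited," *Ann. Inst. H. Poincaré Probab. Stat.*, vol. 60, 2024.

[10] D. J. Thouless, "Long-range order in one-dimensional Ising systems," *Phys. Rev.*, vol. 187, 1969.

[11] P. W. Anderson, G. Yuval and D. R. Hamann, "Exact results in the Kondo problem. II," *Phys. Rev. B*, vol. 1, 1970.

[12] E. Abbe, L. Massoulié, A. Montanari, A. Sly and N. Srivastava, "Group synchronization on grids," *Math. Stat. Learn.*, vol. 1, 2018.

[13] A. El Alaoui, "Efficient $\mathbb Z_2$ synchronization on $\mathbb Z^d$ under symmetry-preserving side information," arXiv:2106.02111, 2021.

[14] M. Aizenman, H. Kesten and C. M. Newman, "Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation," *Commun. Math. Phys.*, vol. 111, 1987.

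[15] M. Aizenman and J. Wehr, "Rounding effects of quenched randomness on first-order phase transitions," *Commun. Math. Phys.*, vol. 130, 1990.

[16] R. G. Edwards and A. D. Sokal, "Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm," *Phys. Rev. D*, vol. 38, 1988.

[17] L. Chayes, J. Machta and O. Redner, "Graphical representations for Ising systems in external fields," *J. Stat. Phys.*, vol. 93, 1998.

[18] H.-O. Georgii and T. Küneth, "Stochastic comparison of point random fields," *J. Appl. Probab.*, vol. 34, 1997.
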